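# The Price of Normality for Cross-Fitted Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the data should be split when control variate weights are learned for slate off-policy evaluation. Vlassis et al. (2021) proposed a cyclic three-way split, which makes the summands of their estimator unbiased and uncorrelated for any learner. We ask what it costs to make the standardized sum *normal* for any learner. The cost of a design is the sum of the reciprocal training set sizes of its $n$ observations, which is the design's factor in the second-order term of the variance. The three-way split costs 3 and does not give normality. Sequential splitting, the standard remedy, costs at least $\log n$. We show that the best worst-case Kolmogorov distance at cost $h$ is of order $n^{-1/2}+\exp(-(1/4+o(1))h^2)$. The Berry–Esseen rate therefore costs $(1+o(1))\sqrt{2\log n}$. This is attained by a cycle of folds whose sizes are inversely proportional to binomial coefficients.

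## 1 Introduction

Recommender systems often display a *slate* of items and observe a single reward for it. The pseudoinverse estimator of Swaminathan et al. (2017) evaluates a new slate policy from such logs, and Vlassis et al. (2021) reduce its variance with one control variate per slot. To learn the weights without bias, they arrange three folds in a cycle and fit the weights of each fold on the next. No two observations are used to fit each other's weights, so the summands are uncorrelated, however the weights are learned.

An error bar also needs the shape of the distribution, and here the three-way split relies on convergence of the weights. One can avoid this by training each observation only on earlier ones, which gives a martingale. The early observations then have poor weights, and the excess variance grows by a factor of order $\log n$.

In this paper we optimize over all ways of assigning training sets to observations. We determine the trade-off between excess variance and worst-case distance to normality, including the constant in the exponent. The optimal design reaches the rate $n^{-1/2}$ for every learner without being a martingale, and it replaces the factor $\log n$ by $\sqrt{2\log n}$.

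### 1.1 Related work

Sample splitting for control variates goes back to the simulation literature (Nelson, 1990), where Avramidis and Wilson (1993) already used three groups. Central limit theorems for cross-fitting usually assume convergence or stability of the learner (Bayle et al., 2020; Austern and Zhou, 2025). Fava (2026) standardizes the summands as we do and obtains the rate $n^{-1/2}$ in Wasserstein distance, under stability and locality conditions. Without such conditions the limit can be non-normal. He and Yan (2026) characterize it for asymptotically linear ranking rules, and the example in our Lemma 2 is a cyclic version of the two-fold sign example discussed there. Sequential schemes avoid stability conditions (Blum et al., 1999; Luedtke and van der Laan, 2016). We know of no earlier work that determines the least variance at which normality holds for all learners.

Our cost also appears in work on the Caccetta–Häggkvist conjecture. Aharoni et al. (2023) show that a digraph without sinks has a cycle of length at most twice the sum of its reciprocal out-degrees. They also describe an example due to Hompe, a cycle of equal transitive tournaments. Our design has this shape with very unequal parts. Our lower bound needs a sharp weighted count of cycles, which a bound on the shortest cycle does not provide.

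## 2 Setup and Notation

The data are $n$ iid triplets $O_i=(X_i,A_i,R_i)$ of context, slate and reward. Slates have $K$ slots. The logging policy $\mu=\prod_k\mu_k$ is factored and covers the slot marginals of the target policy $\pi$. Following Vlassis et al. (2021), let

$$Y_k=\frac{\pi(A_k\mid X)}{\mu_k(A_k\mid X)},\qquad G=1+\sum_k(Y_k-1),\qquad \Gamma_w=GR-\sum_k w_k(Y_k-1).$$

The estimand is $\theta=\mathbb E[GR]$, which is the value of $\pi$ when mean rewards are additive. We assume finite second moments and $v_k=\operatorname{Var}(Y_k)>0$. The variables $Y_k-1$ are centered and uncorrelated. Hence $\mathbb E\Gamma_w=\theta$ for every $w\in\mathbb R^K$, and

$$V_w:=\operatorname{Var}(\Gamma_w)=V^*+\sum_kv_k(w_k-w_k^*)^2,\qquad w_k^*=\mathbb E[GR(Y_k-1)]/v_k. \tag{1}$$

A *learner* is a measurable map from finite samples, possibly empty, to $\mathbb R^K$. Fix $\gamma\ge2$. We call a learner *admissible* if its outputs almost surely satisfy

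$$V_w>0,\qquad \mathbb E(\Gamma_w-\theta)^4\le\gamma V_w^2 .$$

This is only a moment condition. In a given problem with finite fourth moments and $V^*>0$, a single $\gamma$ works for all $w$, because norms on a finite-dimensional space are equivalent.

We write $d(T)=\sup_x|\mathbb P(T\le x)-\Phi(x)|$ and $\operatorname{Ent}(q)=-q\log q-(1-q)\log(1-q)$. On $[0,1]$, the function $\operatorname{Ent}$ has integral $1/2$ and total variation less than 2. The constants $c,C$ are positive and absolute, and $C_\gamma$ depends only on $\gamma$.

## 3 A Class of Designs

A *design* $\mathcal S$ assigns to each $i\in[n]$ a fixed training set $S_i\subseteq[n]\setminus\{i\}$, of size $m_i$. We view it as a digraph with an edge $i\to j$ whenever $j\in S_i$. Let $\hat w_i$ be the learner's output on $S_i$. The estimator and the *cost* of the design are

$$\hat\theta_n=\frac1n\sum_{i=1}^n\Gamma_{\hat w_i}(O_i),\qquad H(\mathcal S)=\sum_{i=1}^n\frac1{\max(1,m_i)} .$$

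The class includes ordinary cross-fitting, leave-one-out, and the three-way split, for which $H=3$. The following elementary identity explains the definition of $H$.

**Lemma 1 (Cost is excess variance).** *Suppose $\mathcal S$ has no cycle of length two and each $\mathbb EV_{\hat w_i}$ is finite. Then $\hat\theta_n$ is unbiased, with variance $n^{-2}\sum_i\mathbb EV_{\hat w_i}$. If all $m_i\ge1$ and the learner takes the sample average of $GR(Y_k-1)/v_k$, then*

$$\operatorname{Var}(\hat\theta_n)=\frac{V^*}{n}+\frac{\kappa H(\mathcal S)}{n^2},\qquad \kappa=\sum_k\frac{\operatorname{Var}(GR(Y_k-1))}{v_k}.$$

This learner is feasible whenever the $v_k$ are known, as they are for uniform logging and a deterministic target.

When the weights do not converge, their variances remain random. As in Luedtke and van der Laan (2016), we therefore standardize each summand:

$$\xi_i=\frac{\Gamma_{\hat w_i}(O_i)-\theta}{\sqrt{V_{\hat w_i}}},\qquad T_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad \Delta(\mathcal S)=\sup d(T_n).$$

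The supremum is over all slate problems and admissible learners. Section 5 treats estimated variances.

We first look at two familiar families of designs.

**Lemma 2 (Sequential and cyclic designs).**

*(a) Every acyclic design has $H\ge\log n$.*

*(b) Arrange $g\ge3$ folds of equal odd size in a cycle, each trained on the next, so that $H=g$. There is a one-slot problem in which the plug-in learner of Vlassis et al. (2021) is admissible and gives*

$$d(T_n)\ge 16^{-g-1}/g-n^{-1/2}.$$

Thus the three-way split can fail to be normal even with its original learner. Both families need a cost of order at least $\log n$ to reach the rate $n^{-1/2}$.

## 4 Optimal Designs

Our main result gives the best that any design can do.

**Theorem (The price of normality).** *For all $n$ and all $h\ge13$,*

$$c\left(n^{-1/2}+e^{-h^2/4-Ch^{3/2}\log h}\right)\le\min_{H(\mathcal S)\le h}\Delta(\mathcal S)\le C_\gamma\left(n^{-1/2}+e^{-h^2/4+Ch\log h}\right).$$

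*In particular, for every sufficiently large constant $L$, the least cost of a design with $\Delta(\mathcal S)\le Ln^{-1/2}$ is $(1+o(1))\sqrt{2\log n}$.*

### 4.1 The Binomial Design

Let $g\ge3$ and $n\ge6(g+1)2^g$. The design is built in three steps.

1. Take disjoint blocks $B_0,\dots,B_g$, indexed modulo $g+1$, of sizes
$$b_j=\left\lfloor \frac{n}{6\binom gj}\right\rfloor .$$
2. For each $j$, list $B_{j-1}$ followed by $B_j$. Train each $i\in B_j$ on the longest initial segment of this list that precedes $i$ and has length of the form $\lceil b_{j-1}(1+1/g)^r\rceil$, $r=0,1,\dots$.
3. Train the set $F$ of remaining observations on the union of the blocks.

Each block is thus processed sequentially, starting from the previous block, with occasional refits. Since $\sum_j\binom gj^{-1}\le3$, we have $|F|\ge n/2$. The design has no cycle of length two.

**Lemma 3 (Cost and accuracy of the binomial design).** *The design calls the learner $O(g^2)$ times and satisfies*

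$$H\le g+10,\qquad \Delta\le C\gamma n^{-1/2}+e^{-g^2/4+Cg\log g}.$$

The dependence in this design acts only by going around the whole cycle, and each block attenuates it by $\sqrt{b_j/n}$. The cost depends only on ratios of consecutive block sizes. Very small blocks are therefore affordable if the sizes change gradually.

### 4.2 A Matching Lower Bound

For $h\ge4$, put $\delta=1/(8h)$ and define

$$\mathcal Z_h=\sum_\sigma\prod_{i\in\sigma}\frac{\delta}{\sqrt{nm_i}},$$

where $\sigma$ ranges over the simple directed cycles of the design. A single learner can exploit all of these cycles at once.

**Lemma 4 (Cycles force non-normality).** *Every design satisfies $\Delta\ge1/(4\sqrt n)$ and*

$$\mathcal Z_h\le(e^h+8)\Delta+3e^{h-h^2/2}.$$

The problem used in the proof has two slots with two actions each. The learner is deterministic, symmetric in its sample, and does not know the design. It has $V_{\hat w_i}\equiv1$, so $T_n$ equals the plain error $\sqrt n(\hat\theta_n-\theta)$.

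**Lemma 5 (Cheap designs have many cycles).** *There is an absolute $h_0$ such that, if $h\ge h_0$, $n\ge e^{2h}$ and $H(\mathcal S)\le h$, then*

$$\mathcal Z_h\ge e^{-h^2/4-Ch^{3/2}\log h}.$$

## 5 Achieving the Optimal Rate with Estimated Variances

In the binomial design no weight is trained on $F$. Let $\hat V_i$ be the unbiased sample variance of $\Gamma_{\hat w_i}$ over $F$, and let $\hat T_n$ be $T_n$ with $\hat V_i$ in place of $V_{\hat w_i}$. Inverting $|\hat T_n|\le z$ gives the interval

$$\frac{\sum_i\hat V_i^{-1/2}\,\Gamma_{\hat w_i}(O_i)\pm z\sqrt n}{\sum_i\hat V_i^{-1/2}} .$$

If some $\hat V_i$ vanishes, set $\hat T_n=0$ and report the single point $\hat\theta_n$.

**Lemma 6 (Feasible intervals for every learner).** *For the binomial design and any admissible learner,*

$$d(\hat T_n)\le C_\gamma n^{-1/2}+e^{-g^2/4+Cg\log g}.$$

*If each $\mathbb EV_{\hat w_i}$ is finite, the expected squared half-length of the interval is at most $z^2\operatorname{Var}(\hat\theta_n)$.*

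Take $g=\lceil\sqrt{2\log n}+C\log\log n\rceil$ with $C$ large. The coverage error is then $O(n^{-1/2})$ uniformly over admissible learners, and only $O(\log n)$ fits are needed. For the learner in Lemma 1, the variance is at most $V^*/n+(1+o(1))\kappa\sqrt{2\log n}/n^2$.

## 6 Conclusions and Discussion

Unbiased and uncorrelated summands are available at constant cost. Normality for all learners requires a diverging cost, and the Berry–Esseen rate requires $(1+o(1))\sqrt{2\log n}$. Our upper bounds use only unbiasedness and the moment condition, so they also cover doubly robust control variates with a known logging policy.

The lower bound concerns the normal approximation of $T_n$ in the worst case. It does not exclude intervals calibrated in other ways, or better behavior for a fixed problem and a convergent learner. The advantage over sequential splitting is asymptotic, and we have not tested it at practical sample sizes.

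**Future Work.** The second-order term of the optimal cost remains open, as does the effect of letting the design depend on the data.

## 7 Proofs of the main results

We prove the results in order, leaving the combinatorial Lemma 5 to the Appendix.

**Proof of Lemma 1.** The variable $\Gamma_{\hat w_i}(O_i)-\theta$ has mean zero and variance $V_{\hat w_i}$ given all observations except $O_i$. For $i\ne j$, we may assume $i\notin S_j$. The $j$th summand then does not involve $O_i$, so the two summands are uncorrelated. For the stated learner, (1) gives $\mathbb EV_{\hat w_i}=V^*+\kappa/m_i$. ∎

**Proof of Lemma 2.** (a) In a suitable order, $m_i\le i-1$ for all $i$.

(b) Take two actions, uniform logging, a deterministic target and $R\equiv1$. Then $x=Y_1-1$ is a uniform sign and $\Gamma_w-\theta=(1-w)x$. The plug-in weight is the ratio of the training averages of $GRx$ and $x^2$, which equals $1+\bar x$. If $Z_j$ is the standardized sum of the signs in fold $j$, then

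$$T_n=-g^{-1/2}\sum_j\operatorname{sign}(Z_{j+1})Z_j .$$

Let $T^0=g^{-1/2}\sum_jZ_j$. Averaging over the signs of the $Z_j$ gives

$$\mathbb Ee^{\mathrm i\sqrt gT_n}-\mathbb Ee^{\mathrm i\sqrt gT^0}=(-\mathrm i\,\mathbb E\sin|Z_1|)^g .$$

Since $\mathbb EZ_1^4\le3$, Hölder's inequality gives

$$\mathbb E\sin|Z_1|\ge\mathbb E|Z_1|-\tfrac16\mathbb E|Z_1|^3\ge\tfrac1{\sqrt3}-\tfrac{\sqrt3}6>\tfrac14 .$$

Let $D$ be the Kolmogorov distance between $T_n$ and $T^0$. Both have second moment one, so integration by parts gives

$$4^{-g}\le\sqrt g\int\min(D,s^{-2})\,ds=4\sqrt{gD}.$$

Finally, $D\le d(T_n)+n^{-1/2}$ by the Berry–Esseen theorem. ∎

**Proof of the Theorem from Lemmas 3–5.** Let $g_n=\lceil\sqrt{2\log n}+C_1\log\log n\rceil$. For $C_1$ and $n$ large, the exponential term in Lemma 3 at $g=g_n$ is at most $n^{-1/2}$, and $n\ge6(g_n+1)2^{g_n}$. Taking $g=\min(\lfloor h\rfloor-10,g_n)$ proves the upper bound. Bounded $n$ is absorbed in the constant.

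For the lower bound, Lemma 4 supplies the term $n^{-1/2}$, which dominates the other term when $n<e^{2h}$. For $n\ge e^{2h}$ and large $h$, combine Lemmas 4 and 5. The term $3e^{h-h^2/2}$ is then less than half the bound of Lemma 5. Bounded $h$ follows by monotonicity in $h$, after decreasing $c$. The last claim follows by comparing $h^2/4$ with $\frac12\log n$. ∎

**Proof of Lemma 3.** *Cost.* Block $j$ costs at most

$$(1+1/g)\sum_{x=0}^{b_j-1}\frac1{b_{j-1}+x}\le(1+1/g)\left[\log\Big(1+\frac{b_j}{b_{j-1}}\Big)+\frac1{b_{j-1}}\right].$$

Before rounding, $1+b_j/b_{j-1}$ equals $(g+1)/(g+1-j)$ for $j\ge1$ and equals 2 for $j=0$. The logarithms then sum to

$$\log2+\log\frac{(g+1)^g}{g!}\le g+1+\log2 .$$

Every $b_j\ge g+1$, so rounding adds at most $1/g$ to each logarithm. The blocks therefore cost at most $g+7$. Since $b_0+b_g\ge n/4$, the set $F$ costs at most 3. Block $j$ needs at most $1+(g+1)\log(1+b_j/b_{j-1})$ fits, for a total of $O(g^2)$.

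*One block.* Put

$$a_j=\sqrt{b_j/n},\qquad U_j=n^{-1/2}\sum_{i\in B_j}\xi_i,\qquad \varphi_j=e^{-t^2a_j^2/2},\qquad D_j=e^{\mathrm itU_j}-\varphi_j .$$

Let $\mathbb E_j$ integrate over the observations in $B_j$ only. Under $\mathbb E_j$, the $\xi_i$ with $i\in B_j$ are martingale differences with conditional variance one and conditional third absolute moment at most $\gamma$. Each conditional characteristic function at $t/\sqrt n$ is thus within $\gamma|t|^3n^{-3/2}$ of $e^{-t^2/(2n)}$. Telescoping, and using $\cos s\ge1-s^2/2$ for the second bound, we get

$$|\mathbb E_jD_j|\le\frac{\gamma|t|^3a_j^2}{\sqrt n},\qquad \mathbb E_j|D_j|^2\le(1-\varphi_j)^2+\varphi_jt^2a_j^2\le t^2a_j^2 .$$

*The cycle.* The variable $D_j$ depends only on $B_j$ and $B_{j-1}$. Every nonempty proper set $J$ of blocks contains some $j$ with $j+1\notin J$. No other factor indexed by $J$ then involves $B_j$. Integrating out such blocks one at a time yields

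$$\mathbb E\prod_{l\in J}|D_l|^2\le\prod_{l\in J}t^2a_l^2,\qquad \Big|\mathbb E\prod_{l\in J}D_l\Big|\le\frac{\gamma|t|^3a_j^2}{\sqrt n}\prod_{l\in J\setminus\{j\}}|t|a_l .$$

For the full set, apply Cauchy–Schwarz to $D_0$ and $\prod_{l\ge1}D_l$. This gives $|\mathbb E\prod_lD_l|\le\prod_l|t|a_l$.

Let $T'=\sum_jU_j$. We have $\sum_ja_j\le2$, using $\binom gj\ge\binom g2$ for $2\le j\le g-2$. Expanding $\prod_j(\varphi_j+D_j)$ now gives

$$\Big|\mathbb Ee^{\mathrm itT'}-\prod_j\varphi_j\Big|\le\frac{\gamma|t|^3e^{2|t|}}{\sqrt n}+|t|^{g+1}\prod_ja_j .$$

*Smoothing.* Let $a^2=|F|/n\ge1/2$, and let $\zeta$ be an independent standard normal variable. By Fourier inversion, $d(T'+a\zeta)$ is at most the integral of the last bound against $e^{-t^2/4}/(2\pi|t|)$. Moreover, $\int|t|^ge^{-t^2/4}dt\le e^{Cg\log g}$, and

$$\sum_j\log\binom gj\ge\sum_j\big[g\operatorname{Ent}(j/g)-\log(g+1)\big]\ge\frac{g^2}2-Cg\log g .$$

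Hence

$$d(T'+a\zeta)\le C\gamma n^{-1/2}+e^{-g^2/4+Cg\log g}. \tag{2}$$

Given the blocks, the $\xi_i$ with $i\in F$ are iid. By the Berry–Esseen theorem, $T_n$ and $T'+a\zeta$ are within Kolmogorov distance $C\gamma n^{-1/2}$. ∎

**Proof of Lemma 4.** Take two slots with two actions each, uniform logging, a deterministic target and $R\equiv1$. The control variates $x_i,y_i$ of observation $i$ are independent uniform signs, and

$$\Gamma_w(O_i)-\theta=(1-w_1)x_i+(1-w_2)y_i .$$

The constant learner $w=(1,0)$ makes $T_n$ a standardized binomial variable. It has an atom of mass at least $1/(2\sqrt n)$, which proves the first claim.

For the second, let $z_i=\delta m_i^{-1/2}\sum_{j\in S_i}x_j$, with $z_i=0$ if $S_i$ is empty. Let $u_i$ be $z_i$ clipped to $[-1,1]$, and take $\hat w_i=(1-u_i,\,1-\sqrt{1-u_i^2})$. This learner has variance one and fourth moment at most 2, so it is admissible. It gives

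$$T_n=n^{-1/2}\sum_i\Big(u_ix_i+\sqrt{1-u_i^2}\,y_i\Big).$$

Let $T^\circ$ be the same sum with $z_ix_i$ in place of $u_ix_i$. Put $\alpha_i=z_ix_i/\sqrt n$, $U=\sum_i\alpha_i$ and $Q=\sum_i\alpha_i^2$.

*Step 1: exponential moments.* Each $z_i$ is sub-Gaussian with variance proxy $\delta^2$. By Jensen's inequality, $\mathbb Ee^{sQ}\le(1-2s\delta^2)^{-1/2}$ for $0\le s<1/(2\delta^2)$.

We can write $U=x^\top Mx$, where $M$ has zero diagonal and $|Mx|^2=Q$. The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that $\mathbb Ef(x^\top Mx)\le\mathbb Ef(4x'^\top Mx)$ for such $M$, convex $f$ and an independent copy $x'$. Thus

$$\mathbb Ee^{\lambda U}\le\mathbb Ee^{8\lambda^2Q}\le2\quad(|\lambda|\le h),\qquad \mathbb Ee^{hT^\circ}\le2e^{h^2/2}. \tag{3}$$

*Step 2: clipping is negligible.* Let $r_i=z_i-u_i$. Let $\partial_j$ denote half the difference between the values at $x_j=1$ and $x_j=-1$. For $i\ne j$,

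$$\mathbb E[x_ir_ix_jr_j]=\mathbb E[\partial_jr_i\,\partial_ir_j]\le\tfrac12\mathbb E[(\partial_jr_i)^2+(\partial_ir_j)^2].$$

Also $\sum_j(\partial_jr_i)^2\le\delta^2\mathbf 1\{|z_i|\ge1/2\}$. Hoeffding's inequality therefore gives

$$\mathbb E(T_n-T^\circ)^2\le\max_i\big[\mathbb Er_i^2+\delta^2\,\mathbb P(|z_i|\ge\tfrac12)\big]\le6\delta^2e^{-1/(8\delta^2)}\le e^{-8h^2}. \tag{4}$$

*Step 3: cycles inflate $\mathbb Ee^{T^\circ}$.* We compare the exponential with the product $\Pi=\prod_i(1+\alpha_i)$, a device due to McLeish (1974). When $\Pi$ is expanded as a polynomial in the $x_i$, every term has nonnegative expectation. Each cycle $\sigma$ contributes its own term, with expectation $\prod_{i\in\sigma}\delta/\sqrt{nm_i}$. Hence $\mathbb E\Pi\ge1+\mathcal Z_h$.

For all real $\alpha$, we have $|1+\alpha|\le\exp(\alpha-\alpha^2/2+|\alpha|^3)$. For $\alpha>-1$ this follows from Taylor's theorem. For $\alpha=-b\le-1$, use $b-1\le e^{b-2}$ and $b-2\le b^3-b^2/2-b$. With $\rho=\sum_i|\alpha_i|^3$, it follows that

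$$e^{U-Q/2}\ge|\Pi|e^{-\rho}\ge\Pi-|\Pi|\rho .$$

By (3) and Cauchy–Schwarz, $\mathbb E\Pi^2\le\mathbb Ee^{2U+Q}\le2$. Also $\|\rho\|_2\le\sqrt{15}\,\delta^3/\sqrt n$, so $\mathbb E|\Pi|\rho\le n^{-1/2}$. Integrating over the $y_i$, and using $\log\cosh s\ge s^2/2-s^4/12$ and $u_i^2\le z_i^2$, we obtain

$$\mathbb Ee^{T^\circ}\ge e^{1/2-1/(12n)}\,\mathbb Ee^{U-Q/2}\ge e^{1/2}+\mathcal Z_h-2n^{-1/2}.$$

*Step 4: comparison with the normal law.* The function $f(s)=e^{\min(s,h)}$ has total variation $e^h$, so $\mathbb Ef(T_n)\le e^{1/2}+e^h\Delta$. It is also $e^h$-Lipschitz. By (3) and (4),

$$\mathbb Ee^{T^\circ}\le\mathbb Ef(T^\circ)+e^{-h(h-1)}\mathbb Ee^{hT^\circ}\le e^{1/2}+e^h\Delta+3e^{h-h^2/2}.$$

Combine this with Step 3 and $2n^{-1/2}\le8\Delta$. ∎

**Proof of Lemma 6.** Let $N=|F|$ and $s_i=\hat V_i/V_{\hat w_i}$. Given the blocks, $s_i$ has mean one and variance at most $\gamma/N$. There are $O(\log^2n)$ distinct weights. So, except with probability $C_\gamma n^{-1/2}$, all $s_i\ge1/2$.

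Let $\chi(s)=\max(s,1/2)^{-1/2}-1$, which is $\sqrt2$-Lipschitz. On the above event, $\hat T_n=T'+a(W+\Lambda)$, where

$$W=N^{-1/2}\sum_{l\in F}\xi_l,\qquad \Lambda=W\chi(s_F)+N^{-1/2}\sum_{i\notin F}\xi_i\chi(s_i),$$

and $s_F$ is the common value of $s_l$ on $F$. A superscript $(l)$ will mean that $O_l$ is replaced by an independent copy.

We use Theorem 2.1 of Chen and Shao (2007). If $W=\sum_l\eta_l$ has unit variance, the $\eta_l$ are centered functions of independent observations, and $\Lambda$ is any function of those observations, it gives

$$d(W+\Lambda)\le6.1\sum_l\mathbb E|\eta_l|^3+\mathbb E|W\Lambda|+\sum_l\mathbb E|\eta_l(\Lambda-\Lambda^{(l)})|. \tag{5}$$

Apply this given the blocks, with $\eta_l=\xi_l/\sqrt N$, and then average over the blocks.

We have $\|\chi(s_i)\|_2\le\sqrt{2\gamma/N}$. Writing the sample variance as an average over pairs gives $\|s_i-s_i^{(l)}\|_2\le8\sqrt\gamma/N$. Given $F$ and the copy of $O_l$, both $s_i$ and $s_i^{(l)}$ are functions of $\hat w_i$. The terms with $i\notin F$ in $\Lambda$, and in $\Lambda-\Lambda^{(l)}$, are therefore orthogonal, as in Lemma 1. Also $\|W\|_4\le C_\gamma$ and $\|W-W^{(l)}\|_4\le C_\gamma/\sqrt N$. Hölder's inequality now gives

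$$\|\Lambda\|_{4/3}\le C_\gamma/\sqrt N,\qquad \|\Lambda-\Lambda^{(l)}\|_{4/3}\le C_\gamma/N .$$

The average of (5) is thus at most $C_\gamma/\sqrt N$. So $\hat T_n$ is within Kolmogorov distance $C_\gamma n^{-1/2}$ of $T'+a\zeta$, and (2) proves the first claim.

The harmonic mean is at most the quadratic mean, so the squared half-length is at most $z^2n^{-2}\sum_i\hat V_i$. Since $\mathbb E\hat V_i=\mathbb EV_{\hat w_i}$, Lemma 1 proves the second claim. ∎

## Appendix: Proof of Lemma 5

For a vertex $i$ and a vertex set $S$, define

$$\psi(i)=\frac1{\max(1,m_i)},\qquad \psi(S)=\sum_{i\in S}\psi(i),\qquad \nu(S)=\prod_{i\in S}\psi(i),\qquad N(S)=\bigcup_{i\in S}S_i .$$

Then $\psi([n])\le h$ and $\sum_S\nu(S)\le e^h$. Call $\ell(i)=\log(n\psi(i))\ge0$ the *depth* of $i$. Writing $\ell(\sigma)$ for the total depth of a cycle, we have

$$\mathcal Z_h=\sum_\sigma\delta^{|\sigma|}\,\nu(\sigma)\,e^{-\ell(\sigma)/2}. \tag{6}$$

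We will show that the vertices visited by a random walk usually span a cycle of total depth at most about $h^2/2$.

**Step 1: a counting inequality.** Let $P$ and $\Omega$ be disjoint vertex sets. Call $S\subseteq\Omega$ *reachable* if each of its vertices can be reached from $P$ in the digraph induced on $P\cup S$. Let $t(S)$ be the largest distance from $P$ in that digraph, and let $E(S)=\Omega\cap N(P\cup S)$. We claim that for every integer $t\ge0$ and every $q\in(0,1]$,

$$\sum_{S\text{ reachable},\ t(S)=t}\nu(S)\exp\left(\frac{t\operatorname{Ent}(q)-\psi(E(S))}{q}\right)\le1. \tag{7}$$

The proof explores disjoint neighborhoods, in the spirit of Pippenger and Golumbic (1975). We use induction on $t$, for all $P$ and $\Omega$ at once. For $t=0$, only $S=\emptyset$ occurs.

For $t\ge1$, put $L=\Omega\cap N(P)$. The set $P'=S\cap L$ is nonempty. The set $S\setminus L$ is reachable for the pair $(P',\Omega\setminus L)$, with largest distance $t-1$, and its $E$-set is $E(S)\setminus L$. Sum first over $S\setminus L$ and then over $P'$. The left side of (7) is then at most

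$$(e^{\psi(L)}-1)\exp\big((\operatorname{Ent}(q)-\psi(L))/q\big).$$

This is at most one, by the weighted AM–GM inequality $\lambda^qe^{\operatorname{Ent}(q)}\le1+\lambda$ with $\lambda=e^{\psi(L)}-1$.

**Step 2: the walk.** Choose $I_0$ uniformly from $[n]$, and choose $I_{i+1}$ uniformly from $S_{I_i}$, stopping if this set is empty. Let $\mathcal A_k$ be the event that $I_0,\dots,I_k$ exist and induce an acyclic digraph.

On $\mathcal A_k$ the vertices are distinct. Their set determines their order, since an acyclic digraph has at most one Hamiltonian path. A given path has probability $n^{-1}\prod_{i<k}\psi(I_i)$, which is at most $\nu$ of its vertex set. It follows that each of the following properties fails with probability $o(1)$ as $h\to\infty$, uniformly in the design.

(i) *$\mathcal A_m$ does not occur for $m=\lfloor3h\rfloor$.* Indeed, $\mathbb P(\mathcal A_m)\le h^{m+1}/(m+1)!\le(e/3)^{3h}$.

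(ii) *The walk does not stop while its vertex set is acyclic.* A vertex with empty training set has $\psi=1$, so the failure probability is at most $n^{-1}\sum_S\nu(S)\le e^{-h}$.

(iii) *The initial depth, and each increment of depth up to time $m$, is at most $3\log h$.* This follows from Markov's inequality, because $\mathbb Ee^{\ell(I_0)}\le h$ and $\mathbb E[e^{\ell(I_{i+1})-\ell(I_i)}\mid I_i]=\psi(S_{I_i})\le h$.

We need one more property. Fix $a<b\le k\le m$, and let $\Psi(a)=\psi(N(\{I_a,\dots,I_k\}))$. Put

$$P=\{I_a\},\qquad \Omega=[n]\setminus\big(P\cup N(\{I_b,\dots,I_k\})\big),\qquad S=\{I_{a+1},\dots,I_{b-1}\}.$$

On $\mathcal A_k$, no edge leads from a later vertex of the walk to an earlier one. Thus $S\subseteq\Omega$, the set $S$ is reachable, and $\psi(E(S))\le\Psi(a)-\Psi(b)$.

Given $I_a=x$, the segment with interior $S$ and endpoint $y$ has probability $\psi(x)\nu(S)$. Multiplying by $e^{\ell(y)-\ell(x)}$ turns this into $\psi(y)\nu(S)$. The continuation after time $b$ depends only on $y$, and together with $x$ and $y$ it determines $\Omega$. We can therefore sum over $S$ by (7), then over the continuation, and then over $y$:

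$$\mathbb E\left[\mathbf 1\{\mathcal A_k,\ t(S)=t\}\exp\left(\ell(I_b)-\ell(I_a)+\frac{t\operatorname{Ent}(q)-\psi(E(S))}q\right)\right]\le h .$$

Apply Markov's inequality at level $h^8$. Take a union bound over $a,b,k,t$ and over the fractions $q\in(0,1]$ with denominator at most $m$. There are $O(h^6)$ choices. With $r(a,b)=t(S)+1$, the following therefore holds with probability $1-O(1/h)$.

(iv) *For all these choices, if $\mathcal A_k$ occurs then*

$$q\,[\ell(I_b)-\ell(I_a)]+r(a,b)\operatorname{Ent}(q)\le\Psi(a)-\Psi(b)+9\log h. \tag{8}$$

Inequality (8) also holds for $q=0$, since $\Psi$ is nonincreasing. Note that $r(a,b)\le b-a$, and that some path from $I_a$ to $I_b$ through $S$ has at most $r(a,b)$ edges.

**Step 3: a shallow cycle.** For large $h$, properties (i)–(iv) hold together with probability at least $1/2$. Assume that they hold, and let $k<m$ be the last time at which $\mathcal A_k$ occurs. Then $I_{k+1}$ exists, is a new vertex, and has an edge to $I_{a^*}$ for some $a^*\le k$. If $k=0$, this gives a cycle of total depth $O(\log h)$. Suppose now that $k\ge1$.

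Choose times $0=a_0<\dots<a_J=k$ that include $a^*$, with gaps at most $s=\lceil\sqrt h\rceil$ and $J=O(\sqrt h)$. Put

$$r_j=r(a_{j-1},a_j),\qquad \ell_j=\ell(I_{a_j}),\qquad g=\sum_{j=1}^Jr_j\le m,\qquad \bar\ell=\frac1g\sum_{j=1}^Jr_j\ell_{j-1}.$$

Concatenate the short paths of Step 2 from $I_{a^*}$ to $I_k$, and close them through $I_{k+1}$. This gives a simple cycle $\sigma$. Depths are nonnegative, so (iii) implies

$$\ell(\sigma)\le\sum_{j=1}^Jr_j(\ell_{j-1}+3s\log h)+\ell(I_k)+\ell(I_{k+1})\le g\bar\ell+O(h^{3/2}\log h).$$

Now sum (8) over the $J$ segments, using $q_j=(r_{j+1}+\dots+r_J)/g$ on segment $j$. Summation by parts gives

$$\sum_jq_j(\ell_j-\ell_{j-1})=\bar\ell-\ell_0 .$$

The sum $\sum_j(r_j/g)\operatorname{Ent}(q_j)$ is a Riemann sum for $\int_0^1\operatorname{Ent}=1/2$, with mesh at most $s/g$. Hence $\sum_jr_j\operatorname{Ent}(q_j)\ge g/2-2s$. The differences of $\Psi$ telescope to at most $h$. Therefore

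$$\bar\ell+g/2\le h+O(\sqrt h\log h).$$

Since $g\bar\ell\le(\bar\ell+g/2)^2/2$, we conclude that

$$\ell(\sigma)\le h^2/2+Ch^{3/2}\log h,\qquad |\sigma|\le m+1. \tag{9}$$

**Step 4: from the walk to the count.** The path $I_0,\dots,I_{k+1}$ is determined by its vertex set and its last vertex. Its probability is at most $\nu$ of that set. It therefore contains the vertices of a fixed cycle $\sigma$, with $k<m$, with probability at most $(m+1)e^h\nu(\sigma)$. Step 3 and a union bound give

$$\sum_{\sigma\text{ satisfying (9)}}\nu(\sigma)\ge\frac{e^{-h}}{2(m+1)} .$$

Substituting in (6), and using $\delta^{m+1}=e^{-O(h\log h)}$, proves the lemma. ∎

## References

- Aharoni, R., Berger, E., Chudnovsky, M., Guo, H., and Zerbib, S. (2023). Non-uniform degrees and rainbow versions of the Caccetta–Häggkvist conjecture. *SIAM J. Discrete Math.* arXiv:2110.11183.
- Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. *Ann. Inst. H. Poincaré Probab. Statist.*, 61.
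- Avramidis, A. N. and Wilson, J. R. (1993). A splitting scheme for control variates. *Oper. Res. Lett.*, 14.
- Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
- Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*.
- Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13.
- Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.
- He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.
- Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44.
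- McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.*, 2.
- Nelson, B. L. (1990). Control variate remedies. *Oper. Res.*, 38.
- Pippenger, N. and Golumbic, M. C. (1975). The inducibility of graphs. *J. Combin. Theory Ser. B*, 19.
- Swaminathan, A., Krishnamurthy, A., Agarwal, A., Dudík, M., Langford, J., Jose, D., and Zitouni, I. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vlassis, N., Chandrashekar, A., Amat Gil, F., and Kallus, N. (2021). Control variates for slate off-policy evaluation. *NeurIPS*. arXiv:2106.07914.
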